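# When Bayesian Updating Includes Dempster/Shafer Updating on Uncertain Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare Dempster/Shafer updating with convex Bayesian updating on a finite frame. The evidence is an arbitrary belief function, the prior is any 2-monotone lower probability, and the Bayesian likelihood ranges over a band between two functions. (1) We give a necessary and sufficient condition for the Dempster/Shafer intervals to lie in the Bayesian intervals for every prior, and another for the whole set of Dempster/Shafer probabilities to lie in the Bayesian set. (2) Suppose the likelihood is the single one that agrees with Dempster's rule on additive priors, and at least three states remain possible. Then the first inclusion holds for every prior exactly when the evidence is consonant, and the second exactly when it is certain. On this reading, Kyburg's inclusion theorem for separable support functions is false. (3) For $k$ simple support functions of strengths $s_i<1$, the two inclusions are restored by widening that likelihood by the factors $\binom{k}{\lfloor k/2\rfloor}$ and $\prod_i(1+s_i)$ respectively. Both factors are best possible in the worst case. (4) We find, for each prior, the sharp factor by which Dempster/Shafer odds can exceed the Bayesian odds given by that likelihood.

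---

**1.** It is usually held that Dempster's rule gives narrower intervals than Bayesian updating of the corresponding convex set of probabilities (Dempster, Kyburg, Gong and Meng). For evidence that is certain, this is well established. But Dempster's rule is mainly wanted for evidence that is uncertain. We ask here for which uncertain evidence the relation survives, and how far it can fail. We also ask whether it extends from intervals to the expected utilities on which decisions depend.

**2.** The inclusion for conditioning on a certain event goes back to Dempster (1967), and is Theorem 3 of Kyburg (1984). Fagin and Halpern (1991) and Jaffray (1992) studied the Bayesian envelope in detail. Gilboa and Schmeidler (1993) identified Dempster conditioning of a 2-monotone capacity with Bayesian conditioning of the priors that make the event most probable. This gives inclusion of the sets of probabilities themselves. Gong and Meng (2021, Lemma 5.3) state the interval inclusion on general spaces, again for a certain event.

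For uncertain evidence, Wasserman (1990) and Wasserman and Kadane (1990) computed Bayesian posterior bounds under a likelihood. Walley (1987) asked when Dempster's rule agrees with Bayes' rule. Martin (2022) considers both rules for partial priors from the standpoint of frequentist validity.

The result closest to ours is the main theorem of Kyburg (1984), his Theorem 4. It asserts the interval inclusion when the prior is a belief function and the evidence is a separable support function, that is, a combination of simple support functions. We allow arbitrary evidence and 2-monotone priors, and obtain conditions that are necessary as well as sufficient. We know of no earlier characterization of this kind.

**3.** The comparison requires a Bayesian model of the evidence. Kyburg uses Jeffrey's rule, but does not say how its weights are tied to the support function.¹ There is a canonical choice. On an additive prior, Dempster's rule is Bayes' rule with the plausibilities of the single states as likelihood (Shafer 1976). Call this likelihood $\ell$. Any single likelihood not proportional to $\ell$ violates the inclusion already for an additive prior.

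With this choice, the inclusion can fail for two simple support functions. Let the prior give mass $1/2$ to each of $\{1,2\}$ and $\{3\}$. Let the evidence support $\{1,3\}$ and $\{2,3\}$, each with strength $1/2$. Then $\ell=(\tfrac12,\tfrac12,1)$, while the evidence gives $\{1,2\}$ plausibility $3/4$. The posterior intervals for $\{1,2\}$ are

$$\text{Dempster/Shafer: } [3/7,\,3/7],\qquad \text{Bayesian: } [1/3,\,1/3].$$

They are disjoint.²

A convex Bayesian may also be imprecise about the likelihood, and specify only a lower and an upper function for it (Walley 1991). We shall determine exactly which such bands give inclusion.

**4.** We now fix notation. The frame $\Theta$ is finite. We write $P(\varphi)$ for an expectation, and take a maximum over the empty set to be $0$.

A *prior* is given by its upper probability. This is a monotone set function $f$ with $f(\emptyset)=0$, $f(\Theta)=1$ and

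$$f(X\cup Y)+f(X\cap Y)\le f(X)+f(Y).$$

Such an $f$ is called 2-alternating, and its conjugate lower probability is called 2-monotone. The plausibility function of any belief function is an example. Let $M(f)$ be the set of probabilities $P\le f$.

For an ordering $x_1,x_2,\dots$ of $\Theta$, the *greedy probability* is the one that agrees with $f$ on every initial segment $\{x_1,\dots,x_j\}$. We use the theorem of Shapley (1971) that $M(f)$ is the convex hull of the greedy probabilities. In particular $f$ is the upper envelope of $M(f)$.

The *evidence* is a random subset $\Gamma$ of $\Theta$, whose law is the mass function. Its *foci* are its nonempty values of positive probability. We allow $\Gamma$ to be empty, so that independent items are pooled simply by intersection. The evidence is *consonant* if its foci are nested, and *certain* if it has only one focus. Put

$$g(X)=\Pr(\Gamma\cap X\ne\emptyset),\qquad \ell(x)=\Pr(x\in\Gamma),\qquad S=\{\ell>0\}.$$

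We assume $|S|\ge2$, since otherwise there is nothing to compare. "Every prior" means every prior with $f(S)>0$. Put

$$h(X)=\mathbb E\,f(X\cap\Gamma).\tag{1}$$

Then $h(\Theta)>0$, and $h/h(\Theta)$ is again 2-alternating. When $f$ is a plausibility function, $h/h(\Theta)$ is the plausibility function given by Dempster's rule of combination. For any $f$ and certain evidence, it is Dempster's rule of conditioning. The *Dempster/Shafer set* is

$$\mathcal D=M\big(h/h(\Theta)\big).$$

A *band* $[a,u]$ is a pair of functions $0\le a\le u$ with $\{u>0\}=S$. Its *Bayesian set* is

$$\mathcal B=\{\lambda P/P(\lambda):\ P\in M(f),\ a\le\lambda\le u,\ P(\lambda)>0\}.$$

A common rescaling of $a$ and $u$ does not change $\mathcal B$.

The measures $\lambda P$ are exactly the $\nu$ with $aP\le\nu\le uP$ for some $P\in M(f)$. They therefore form a polytope, and it contains a nonzero measure. The set $\mathcal B$ is the convex hull of its normalized nonzero vertices, and so is nonempty, compact and convex. All members of $\mathcal D$ and $\mathcal B$ are concentrated on $S$.

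We say that *interval inclusion* holds if $\max_{\mathcal D}Q(X)\le\max_{\mathcal B}Q(X)$ for every $X$. Taking complements gives the corresponding inequality for the lower ends. We say that *set inclusion* holds if $\mathcal D\subseteq\mathcal B$.

**5.** We first settle the comparison for a single gamble. Let $\varphi$ be a real function that takes both signs on $S$. Its values off $S$ are irrelevant, and we set them to $0$. Write $\varphi^+$ and $\varphi^-$ for its positive and negative parts. Put $G=\{\varphi>0\}$, $N=\{\varphi<0\}$, and

$$R(\varphi)=\max_{\emptyset\ne A\subseteq G}\frac{\mathbb E\max_{A\cap\Gamma}\varphi}{\max_A u\varphi},\qquad c(\varphi)=\max_{y\in N}\frac{a(y)}{\ell(y)}.$$

Note that $R(\varphi)>0$. The next two lemmas bound the gains and the losses respectively. The argument depends on the fact that one greedy probability can serve in both.

**Lemma 1:** Order $G$ as $x_1,\dots,x_n$ by decreasing $u\varphi$, and let $P$ be greedy for an ordering of $\Theta$ that begins in this way. Then

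$$\int_0^\infty h(\{\varphi>t\})\,dt\le R(\varphi)\,P(u\varphi^+).$$

*Proof:* Put $p_j=P(\{x_j\})$ and $A_j=\{x_j,\dots,x_n\}$. If $Y\subseteq G$ has last element $x_r$, monotonicity gives

$$f(Y)\le f(\{x_1,\dots,x_r\})=\sum_{j\le r}p_j=\sum_{j=1}^n p_j\,\mathbf 1[A_j\cap Y\ne\emptyset].$$

The inequality between the outer terms also holds for empty $Y$. Apply it to $Y=\Gamma\cap\{\varphi>t\}$, integrate over $t>0$, and take expectations:

$$\int_0^\infty h(\{\varphi>t\})\,dt\le\sum_j p_j\,\mathbb E\max_{A_j\cap\Gamma}\varphi\le R(\varphi)\sum_j p_j\max_{A_j}u\varphi .$$

Finally, $\max_{A_j}u\varphi=u(x_j)\varphi(x_j)$. ∎

**Lemma 2:** If $P\in M(f)$ and $P(Y)=f(Y)$, then $h(\Theta)-h(Y)\ge P(\ell\,\mathbf 1_{\Theta\setminus Y})$.

*Proof:* Since $f$ is 2-alternating and $P\le f$,

$$f(\Gamma)-f(\Gamma\cap Y)\ge f(\Gamma\cup Y)-f(Y)\ge P(\Gamma\cup Y)-P(Y)=P(\Gamma\setminus Y).$$

Take expectations. ∎

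By a *two-focus prior* we mean a belief function with mass $p\in(0,1)$ on a nonempty $A\subseteq S$, and mass $1-p$ on a singleton $\{y\}\subseteq S\setminus A$. For such a prior, every $P\in M(f)$ has $P(A)=p$ and $P(\{y\})=1-p$, and

$$h(X)=p\,g(X\cap A)+(1-p)\,\ell(y)\,\mathbf 1[y\in X].\tag{2}$$

All members of $\mathcal D$ therefore give $A$ the same probability, namely $p\,g(A)/h(\Theta)$, and give the remainder to $y$.

**Theorem 1:** Let $\varphi$ take both signs on $S$.

(a) If $c(\varphi)R(\varphi)\le1$, then for every prior, $\max_{\mathcal D}Q(\varphi)>0$ implies $\max_{\mathcal B}Q(\varphi)>0$.

(b) If $c(\varphi)R(\varphi)>1$, there is a two-focus prior, with $A\subseteq G$ and $y\in N$, for which $\max_{\mathcal D}Q(\varphi)>0>\max_{\mathcal B}Q(\varphi)$.

*Proof:* (a) Order $\Theta$ by listing $G$ first, by decreasing $u\varphi$, and then the other states, by decreasing $\varphi$. Let $P$ be greedy for this ordering. For $t\ge0$ the set $Y_t=\{\varphi\ge-t\}$ is an initial segment, so $P(Y_t)=f(Y_t)$.

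Let $Q\in\mathcal D$ and put $q=h(\Theta)Q$, so that $q\le h$ and $q(\Theta)=h(\Theta)$. The two lemmas give

$$q(\varphi^+)\le\int_0^\infty h(\{\varphi>t\})\,dt\le R(\varphi)P(u\varphi^+),$$

$$q(\varphi^-)\ge\int_0^\infty\big[h(\Theta)-h(Y_t)\big]\,dt\ge P(\ell\varphi^-).$$

On $N$ we have $a\le c(\varphi)\ell\le\ell/R(\varphi)$. Hence $Q(\varphi)>0$ implies

$$P(u\varphi^+)>P(\ell\varphi^-)/R(\varphi)\ge P(a\varphi^-).$$

Take $\lambda=u$ on $G$ and $\lambda=a$ elsewhere. Then $P(\lambda\varphi)>0$. It follows that $P(\lambda)>0$, and that the resulting member of $\mathcal B$ gives $\varphi$ positive expectation.

(b) Let $A$ and $y$ attain the maxima defining $R(\varphi)$ and $c(\varphi)$. Put $d=\mathbb E\max_{A\cap\Gamma}\varphi$ and $b=\max_Au\varphi$. By hypothesis $d\,a(y)>b\,\ell(y)$, so we can choose $p$ with

$$\frac{\ell(y)|\varphi(y)|}{d}<\frac p{1-p}<\frac{a(y)|\varphi(y)|}{b}.$$

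Use the two-focus prior given by $A$, $y$ and $p$. Move the mass of each nonempty $A\cap\Gamma$ to one of its points at which $\varphi$ is largest. By (2) this yields a $Q\in\mathcal D$ with

$$h(\Theta)Q(\varphi)=pd-(1-p)\ell(y)|\varphi(y)|>0.$$

On the other hand, for every $P\in M(f)$ and every $\lambda$ in the band,

$$P(\lambda\varphi)\le pb-(1-p)a(y)|\varphi(y)|<0.\qquad∎$$

**6.** We come to the main theorem. Define two numbers, which depend only on the evidence and the band:

$$K_{\rm int}=\max_{y\in S}\ \frac{a(y)}{\ell(y)}\ \max_{\emptyset\ne A\subseteq S\setminus\{y\}}\frac{g(A)}{\max_Au},$$

$$K_{\rm set}=\max_{y\in S}\ \frac{a(y)}{\ell(y)}\ \mathbb E\max_{x\in\Gamma\setminus\{y\}}\frac1{u(x)}.$$

**Theorem 2:** Let $\Gamma$ be any evidence and $[a,u]$ any band.

(a) Interval inclusion holds for every prior if and only if $K_{\rm int}\le1$. If $K_{\rm int}>1$, there are a two-focus prior and an event whose Dempster/Shafer and Bayesian intervals are disjoint.

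(b) Set inclusion holds for every prior if and only if $K_{\rm set}\le1$. If $K_{\rm set}>1$, it fails for a two-focus prior.

*Proof:* (a) If $X\cap S$ is $\emptyset$ or $S$, all posteriors agree on $X$. For any other $X$, and for $0<t<1$, let $\varphi=\mathbf 1_X-t$ on $S$. Then

$$c(\varphi)R(\varphi)=\max_{y\in S\setminus X}\frac{a(y)}{\ell(y)}\ \max_{\emptyset\ne A\subseteq X\cap S}\frac{g(A)}{\max_Au}.$$

This does not depend on $t$, and its maximum over $X$ is $K_{\rm int}$.

Suppose $K_{\rm int}\le1$. By Theorem 1(a), $\max_{\mathcal D}Q(X)>t$ implies $\max_{\mathcal B}Q(X)>t$, for every $t\in(0,1)$. This is interval inclusion.

Suppose $K_{\rm int}>1$. Apply Theorem 1(b) with a maximizing $X$ and $t=1/2$. Every member of $\mathcal B$ then gives $X$ probability less than $1/2$. By (2) all members of $\mathcal D$ give $X$ the same probability, and it exceeds $1/2$.

(b) Let $\varphi$ take both signs on $S$, let $y\in N$, and let $\emptyset\ne A\subseteq G$. For $x\in A$ we have $x\ne y$ and $\varphi(x)\le(\max_Au\varphi)/u(x)$. Therefore

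$$R(\varphi)\le\mathbb E\max_{\Gamma\setminus\{y\}}1/u.$$

Taking $y$ to attain $c(\varphi)$ gives $c(\varphi)R(\varphi)\le K_{\rm set}$.

Suppose $K_{\rm set}\le1$ and $Q\in\mathcal D\setminus\mathcal B$. Since $\mathcal B$ is nonempty, compact and convex, there is a $\varphi$ with $Q(\varphi)>0>\max_{Q'\in\mathcal B}Q'(\varphi)$. This $\varphi$ takes both signs on $S$, and it contradicts Theorem 1(a).

Suppose $K_{\rm set}>1$, with the maximum attained at $y$. Put $\varphi=1/u$ on $S\setminus\{y\}$ and $\varphi(y)=-1$. The choice $A=S\setminus\{y\}$ shows that $c(\varphi)R(\varphi)\ge K_{\rm set}>1$. Theorem 1(b) now applies. ∎

Two remarks help to interpret the conditions.

First, replacing $u$ by $Ku$ divides both numbers by $K$. So when either number exceeds $1$, it is exactly the factor by which the upper likelihood must be raised to obtain the corresponding inclusion.

Second, take $a=\ell$. Then interval inclusion for every prior follows from

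$$g(\{u\le t\})\le t\quad\text{for all }t>0,\tag{3}$$

and set inclusion for every prior follows from

$$\mathbb E\max_\Gamma 1/u\le1.\tag{4}$$

When $\Gamma$ is never empty, (3) says that $u$ is a *p-value*, and (4) that $1/u$ is an *e-value*, for the hypothesis $M(g)$ (see Vovk and Wang 2021). The exact conditions of Theorem 2 are these same conditions with one arbitrary state deleted. If some two states of $S$ lie in the same foci and have the same value of $u$, deleting one of them changes nothing, and (3) and (4) are then necessary too.

**Corollary 1:** For arbitrary evidence, interval inclusion holds for every prior with the band $[\ell,u^*]$, where

$$u^*(x)=g(\{z:\ell(z)\le\ell(x)\}).$$

If a band $[\ell,H(\ell)]$ with $H$ nondecreasing has the same property, then $H(\ell)\ge u^*$ wherever $\ell$ is not maximal.³

*Proof:* If $x$ maximizes $\ell$ on $A$, then $g(A)\le u^*(x)$. Hence $K_{\rm int}\le1$. For the second claim, let $\ell(x)>0$ be less than the maximum. The set $A=\{z\in S:\ell(z)\le\ell(x)\}$ omits a state of $S$, so Theorem 2(a) requires $u^*(x)=g(A)\le H(\ell(x))$. ∎

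For the single likelihood $a=u=\ell$, the two numbers become

$$\kappa=\max_{\emptyset\ne A\subsetneq S}\frac{g(A)}{\max_A\ell},\qquad \omega=\max_{y\in S}\ \mathbb E\max_{\Gamma\setminus\{y\}}\frac1\ell .$$

Both are at least $1$. By the *upper odds* of an event we mean $v/(1-v)\in[0,\infty]$, where $v$ is its upper posterior probability.

**Corollary 2:** Let the Bayesian likelihood be $\ell$.

(a) For every prior and event, the Dempster/Shafer upper odds are at most $\kappa$ times the Bayesian upper odds. This factor is attained.

(b) If $|S|=2$, both inclusions hold for every prior.

(c) If $|S|\ge3$, interval inclusion holds for every prior if and only if the evidence is consonant.⁴ Set inclusion holds for every prior if and only if the evidence is certain.

*Proof:* (a) The band $[\ell,\kappa\ell]$ has $K_{\rm int}=1$. Replacing $\ell$ by a likelihood in this band multiplies the posterior odds of any event by at most $\kappa$. This gives the bound.

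For a two-focus prior, (2) shows that the Dempster/Shafer odds of $A$ are $p\,g(A)/\big((1-p)\ell(y)\big)$. The Bayesian upper odds are $p\max_A\ell/\big((1-p)\ell(y)\big)$. Take $A$ to attain $\kappa$.

(b) Here $\kappa=\omega=1$ directly from the definitions.

(c) If the foci are nested, then $g(A)=\max_A\ell$, so $\kappa=1$. Otherwise there are foci $B,B'$ with states $x\in B\setminus B'$ and $z\in B'\setminus B$. Then $g(\{x,z\})>\max(\ell(x),\ell(z))$ and $\{x,z\}\ne S$, so $\kappa>1$.

If $S$ is the only focus, then $\omega=1$. Otherwise choose a focus $B\ne S$, states $x\in B$ and $z\in S\setminus B$, and a third state $y\in S$. We have

$$\max_{\Gamma\setminus\{y\}}\frac1\ell\ \ge\ \frac{\mathbf 1[z\in\Gamma]}{\ell(z)}+\frac{\mathbf 1[\Gamma=B]}{\ell(x)},$$

and the right side has expectation greater than $1$. ∎

The constants $\kappa$ and $\omega$ cannot be lowered by using sets of likelihoods of some other shape. Suppose every likelihood $\lambda$ in a set has support $S$ and satisfies $\max_S\lambda/\ell\le K\min_S\lambda/\ell$. After rescaling, each lies in $[\ell,K\ell]$. So interval inclusion for every prior requires $K\ge\kappa$, and set inclusion requires $K\ge\omega$.

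**7.** We can now see what goes wrong when items of evidence accumulate. Let $\Gamma=\Gamma_1\cap\dots\cap\Gamma_k$ with the $\Gamma_i$ independent, so that $\ell=\prod_i\ell_i$. Condition (4) passes from the items to the product of their upper likelihoods. Condition (3) does not, because a product of p-values need not be a p-value. The next theorem gives the sharp corrections.

A *simple support function* of strength $s_i$ has $\Gamma_i=C_i$ with probability $s_i$, and $\Gamma_i=\Theta$ otherwise.

**Theorem 3:**

(a) For $k$ simple support functions, interval inclusion holds for every prior with the band $\big[\ell,\binom{k}{\lfloor k/2\rfloor}\ell\big]$. No smaller factor works for all frames, foci and strengths.

(b) For $k$ simple support functions, set inclusion holds for every prior with the band $\big[\ell,\prod_i(1+s_i)\,\ell\big]$. For any given strengths $s_i<1$, no smaller factor works for all frames and foci.

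(c) For $k$ consonant items, each never empty, interval inclusion holds for every prior with the band $[\ell,F_k(\ell)]$, where $F_k(0)=0$ and

$$F_k(t)=t\sum_{j=0}^{k-1}\frac{(\ln(1/t))^j}{j!}.$$

If $H$ is nondecreasing and the band $[\ell,H(\ell)]$ works for all frames and all such items, then $H\ge F_k$ on $(0,1)$.

*Proof:* For (a) and (b), put $T_x=\{i:x\notin C_i\}$. Let $I$ be the random set of indices for which the second alternative, $\Gamma_i=\Theta$, occurs. Then $x\in\Gamma$ if and only if $T_x\subseteq I$, and $\ell(x)=\prod_{i\in T_x}(1-s_i)$.

(a) Given $A$, choose one state of $A$ for each inclusion-minimal member of $\{T_x:x\in A\}$. If $\Gamma$ meets $A$, it contains a chosen state. By the theorem of Sperner (1928), a family of pairwise incomparable subsets of a $k$-set has at most $\binom{k}{\lfloor k/2\rfloor}$ members. The union bound then gives $g(A)\le\binom{k}{\lfloor k/2\rfloor}\max_A\ell$, as required.

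For sharpness, let $\Theta$ consist of all subsets $T$ of $\{1,\dots,k\}$, with $C_i=\{T:i\notin T\}$ and $s_i=1-\varepsilon$. Let $A$ consist of the subsets of size $r=\lfloor k/2\rfloor$. Then $\ell=\varepsilon^r$ on $A$, and

$$g(A)\ge\Pr(|I|=r)=\binom kr\varepsilon^r(1-\varepsilon)^{k-r}.$$

So $\kappa\to\binom kr$ as $\varepsilon\to0$.

(b) Every $x\in\Gamma$ satisfies $1/\ell(x)\le\prod_{i\in I}(1-s_i)^{-1}$. In the expectation of this product, index $i$ contributes the factor $s_i+1$ if $s_i<1$, and the factor $1$ if $s_i=1$. Hence $\omega\le\prod_i(1+s_i)$.

For sharpness, take the frame and foci used in (a), and add a state $y$ that belongs to every $C_i$. The state $T=I$ lies in $\Gamma\setminus\{y\}$ and attains the bound on $1/\ell$. So $\omega=\prod_i(1+s_i)$.

(c) Put $Z_i=\min_{\Gamma_i}\ell_i$. By consonance,

$$\Pr(Z_i\le t)=\Pr\big(\Gamma_i\text{ meets }\{\ell_i\le t\}\big)\le t.$$

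Thus the $Z_i$ are independent, and each is stochastically at least as large as a uniform variable on $[0,1]$. The function $F_k$ is the distribution function of a product of $k$ independent uniform variables. If $\Gamma$ meets $\{\ell\le t\}$, then $\prod_iZ_i\le t$. Hence $g(\{\ell\le t\})\le F_k(t)$, so $u^*\le F_k(\ell)$, and Corollary 1 applies.

For sharpness, take $\Theta=\{1,\dots,n\}^k$ and $\Gamma_i=\{x:x_i\ge J_i\}$, where the $J_i$ are independent and uniform on $\{1,\dots,n\}$. Then $\ell(x)=\prod_i(x_i/n)$. Fix $0<t<1$. For large $n$ the set $A=\{\ell\le t\}$ is nonempty, and it omits $(n,\dots,n)$. Theorem 2(a) requires

$$H(t)\ge g(A)=\Pr\Big(\prod_i(J_i/n)\le t\Big).$$

The right side tends to $F_k(t)$ as $n\to\infty$. ∎

**8.** So far we have fixed the evidence and varied the prior. We now do the reverse. Let $\alpha(f)$ be the maximum of

$$\frac{\sum_{x\in Y}f(\{x\})}{f(Y)}$$

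over the sets $Y$ with $0<f(Y)<1$. Put $\alpha(f)=1$ if there is no such set.

**Theorem 4:** Fix a prior $f$, and let the Bayesian likelihood be $\ell$. For all evidence with $f(S)>0$ and all events, the Dempster/Shafer upper odds are at most $\alpha(f)$ times the Bayesian upper odds. If $\alpha(f)>1$, no smaller factor works, even for separable support functions. Consequently interval inclusion holds for all such evidence if and only if $f(Y)=\sum_{x\in Y}f(\{x\})$ whenever $f(Y)<1$.

*Proof:* We may suppose that the event $X$ is contained in $S$. If $f(X)=0$, then $h(X)=0$ and there is nothing to prove. Otherwise let $P$ be greedy for an ordering that lists $X$ first, by decreasing $\ell$. Then $P(X)=f(X)$ and $P(\ell\mathbf 1_X)>0$.

If $f(X)=1$, the posterior of $P$ gives $X$ probability $1$, and the bound holds. If $f(X)<1$, subadditivity gives

$$h(X)\le\sum_{x\in X}\ell(x)f(\{x\})=\int_0^\infty\sum_{x\in X,\ \ell(x)>t}f(\{x\})\,dt .$$

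The integrand is at most $\alpha(f)\,f(X\cap\{\ell>t\})=\alpha(f)\,P(X\cap\{\ell>t\})$. Therefore $h(X)\le\alpha(f)P(\ell\mathbf 1_X)$. Lemma 2 gives $h(\Theta)-h(X)\ge P(\ell\mathbf 1_{\Theta\setminus X})$. These two inequalities prove the bound on the odds.

For sharpness, let $Y$ attain $\alpha(f)$. For each $x\in Y$ take a simple support function with focus $\{x\}$ and strength $s\in(0,1)$, and put $\delta=(1-s)/s$. The pooled foci are $\Theta$ and the singletons of $Y$, and the mass of $\Theta$ is $\delta$ times that of each singleton. The Dempster/Shafer and Bayesian upper odds of $Y$ are, respectively,

$$\frac{\sum_{x\in Y}f(\{x\})+\delta f(Y)}{\delta(1-f(Y))}\qquad\text{and}\qquad\frac{(1+\delta)f(Y)}{\delta(1-f(Y))}.$$

Their ratio tends to $\alpha(f)$ as $\delta\to0$. ∎

The condition in Theorem 4 is severe. The masses in Kyburg's own urn example (his Table II) violate it: atoms 1, 2 and 4 each have plausibility $0.4$, and their union has plausibility $0.9$.

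Formula (1) makes sense for the upper envelope of any convex set of probabilities. One might therefore hope to drop the 2-alternating hypothesis. For strictly positive probabilities this is impossible.

**Theorem 5:** Let $\mathcal K$ be a nonempty compact convex set of strictly positive probabilities, with upper envelope $f$. The inequality

$$\frac{h(X)}{h(\Theta)}\le\max_{P\in\mathcal K}\frac{P(\ell\mathbf 1_X)}{P(\ell)}$$

holds for all consonant evidence and all $X$ if and only if $f$ is 2-alternating and $\mathcal K=M(f)$.

*Proof:* Sufficiency follows from Corollary 2. For necessity, take a maximal chain $C_1\subset\dots\subset C_n=\Theta$ of nonempty sets, give each of them mass $1/n$, and let $X=C_{n-1}$. For every $P\in\mathcal K$,

$$nP(\ell\mathbf 1_X)=P(X)+\sum_{j<n}P(C_j)\le f(X)+\sum_{j<n}f(C_j)=n\,h(X),$$

$$nP(\ell\mathbf 1_{\Theta\setminus X})=1-P(X)\ge1-f(X)=n\big(h(\Theta)-h(X)\big)>0.$$

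The assumed inequality forces equality in both lines for some $P\in\mathcal K$. This $P$ agrees with $f$ on the whole chain.

Given any $Y$ and $Z$, choose such a $P$ that agrees with $f$ on $Y\cap Z$ and $Y\cup Z$. Then

$$f(Y\cap Z)+f(Y\cup Z)=P(Y)+P(Z)\le f(Y)+f(Z).$$

So $f$ is 2-alternating. Since $\mathcal K\subseteq M(f)$ is convex and contains every greedy probability, it equals $M(f)$. ∎

**9.** The difference between the two inclusions matters for decisions. Call a decision *admissible* relative to a set of probabilities if it maximizes expected utility under some member of the set. Kyburg argues that every decision admissible after Dempster/Shafer updating is admissible after Bayesian updating.

For the posterior set $\mathcal B$, this holds for all priors and all finite decision problems exactly when $K_{\rm set}\le1$. Sufficiency is immediate from Theorem 2(b). If $K_{\rm set}>1$, its proof supplies a prior and a gamble whose acceptance is admissible relative to $\mathcal D$, though every member of $\mathcal B$ strictly prefers refusal.

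One simple support function is enough to produce this. Return to the prior of section 3, and let the evidence support $\{1,3\}$ with strength $1/2$, so that $\ell=(1,\tfrac12,1)$. Consider the gamble with payoffs $(4,8,-5)$. The probability $(\tfrac14,\tfrac14,\tfrac12)$ belongs to $\mathcal D$ and gives it expectation $1/2$. But $P(\ell\varphi)=-1/2$ for every $P\in M(f)$, so every Bayesian posterior refuses it. The evidence here is consonant, and all the intervals are nested. That intervals can conceal differences relevant to decisions was already observed by Black (1987).

To summarize, on finite frames and for 2-monotone priors we have shown (1) that interval inclusion and set inclusion are each governed by one explicit number, determined by the evidence and the likelihood band; (2) that with the canonical likelihood and at least three possible states, they hold for all priors only for consonant and for certain evidence respectively; and (3) that for separable evidence they can be recovered by widening the likelihood, by a factor that in the worst case must grow exponentially with the number of items.

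## Notes

1. His Lemma 1 constructs an enlarged frame in which the evidence is a certain event $E$. One could instead condition on $E$ all the probabilities compatible with that construction. But for strength less than 1, each focus can send an arbitrarily small mass to any of its states within $E$, and the rest outside $E$. The posterior set is then vacuous on the union of the prior foci, and the inclusion says nothing.

2. Kyburg's Theorem 4 is true on the following reading. After each simple support function, replace the set of Bayesian posteriors by the set of all probabilities lying within its intervals. Corollary 2 and induction show that the enlarged set contains the Dempster/Shafer set at every stage. His claim about decisions also holds for the enlarged set. This procedure discards information between items, however, and is not conditionalization on the total evidence.

3. The function $u^*$ is a familiar outer consonant approximation (Dubois and Prade 1990), closely related to the "validification" of Martin (2022). The function $F_k$ in Theorem 3 is Fisher's (1932) rule for combining p-values. Cella (2024) uses validification to fuse independent possibility contours. What is claimed here is the role of these functions as optimal upper likelihoods.

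4. The sufficiency of consonance also follows quickly from known facts about Choquet integrals (cf. Wasserman and Kadane 1990). For consonant evidence $h(X)=\max_{M(f)}P(\ell\mathbf 1_X)$, and a ratio of maxima is at most the maximum of the ratios.
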